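# Posterior consistency of species sampling priors and the price of consistency at diffuse distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior consistency for all discrete species sampling priors that have a diffuse prior guess and allow arbitrarily many atoms. No conjugacy or regularity is assumed. We give necessary and sufficient conditions for consistency at every discrete distribution, and for consistency at every distribution. We then prove a Schwartz-type theorem with an exact converse: consistency at a discrete $P_0$ survives every contamination by another species sampling prior if and only if the prior probability of the observed frequencies decays subexponentially. This stability conflicts with consistency at diffuse distributions. A prior that is consistent at one diffuse distribution, other than its prior guess, is stable only at a meagre set of discrete distributions. For the Dirichlet process this set is described by a weak form of finite entropy. As an application, stick-breaking priors with i.i.d. sticks of full support are shown to be consistent at every discrete distribution. They are consistent at every distribution exactly under an explicit moment condition, which holds for beta and probit-normal sticks and fails for logit-normal ones.

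*Key words and phrases:* Bayesian consistency, Bayesian robustness, exchangeable partitions, Gibbs-type priors, species sampling, stick-breaking.

## 1 Introduction

This paper asks which species sampling priors are consistent, and whether one prior can serve discrete and diffuse data equally well. Let $\mathbb X$ be a complete and separable metric space and consider the model

$$X_i\mid\tilde p\overset{\rm iid}{\sim}\tilde p,\qquad \tilde p=\sum_{i\ge1}p_i\delta_{Y_i}.\tag{1}$$

The random weights $p_i$ sum to one. The $Y_i$ are independent of the weights and i.i.d. from a diffuse prior guess $P^*$. The law $Q$ of $\tilde p$ is a *species sampling prior* (Pitman, 1996), and we write $Q_n$ for the posterior. Following Diaconis and Freedman (1986), suppose that the data are in fact i.i.d. from $P_0$. Then $Q$ is *consistent* at $P_0$ if, almost surely, $Q_n(U)\to1$ for every weak neighbourhood $U$ of $P_0$.

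Since the model is not dominated, the theorem of Schwartz (1965) is unavailable, and existing results rest on the form of the posterior or of the prediction rule. James (2008) and Franssen and van der Vaart (2022) treat the Pitman–Yor process. Jang, Lee and Lee (2010) obtain criteria under regularity assumptions on the predictive weights. Zhang and Hu (2022) consider normalized random measures with suitably regular intensities, Hjort (2026) studies i.i.d. stick-breaking, and Linero (2026) discusses mixtures of Dirichlet processes.

Our starting point is the analysis of Gibbs-type priors by De Blasi, Lijoi and Prünster (2013). They find consistency at discrete $P_0$ under mild assumptions, whereas at diffuse $P_0$ the posterior may retain any fraction of $P^*$. They argue that discrete priors should be judged on discrete data, and that the good behaviour of the Dirichlet process on diffuse data is accidental. They also question the search for priors that are consistent everywhere, because the classical source of such priors, tail-freeness (Freedman, 1963), is easily destroyed.

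We address these matters for the whole class (1). The main tool is the prior probability $e^{-S}$ of the observed frequencies, which need only be known up to a factor $e^{o(n)}$. We call $S$ the *surprise*. The results are as follows.

1. A prior is consistent at every discrete distribution if and only if the surprise is insensitive, up to $o(n)$, to the size of an abundant species. Convergence is then automatically exponential. Imposing this condition at all distributions, together with a condition on the values observed once, characterizes consistency at every distribution (Theorems 1 and 2).
2. Consistency at a given discrete distribution is stable under contamination of the prior if and only if the surprise itself is $o(n)$ (Theorem 3).
3. Consistency at one diffuse $P_0\ne P^*$ confines stable consistency to a $\sigma$-compact, hence meagre, set of discrete distributions. Conversely, every $\sigma$-compact set can be covered by a prior that is consistent everywhere (Theorem 4).
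4. For i.i.d. sticks of full support, the conditions of Theorems 1 and 2 can be resolved explicitly (Theorem 5).

On the technical side, these results make consistency accessible for priors with no usable posterior formula. On the foundational side, they show that many discrete priors are consistent everywhere, but that within the class (1) this property is always fragile. A prior that is stably consistent at all discrete distributions has to be inconsistent at all diffuse ones other than $P^*$.

Section 2 introduces the surprise and two basic inequalities. Section 3 contains the general theorems and Section 4 applies them. Section 5 concludes, and the auxiliary proofs are in the Appendix.

## 2 Species sampling priors and their surprise

Let $\nabla$ be the set of nonincreasing sequences of nonnegative numbers with sum one. It is complete under the $\ell^1$ distance. With $P^*$ fixed, a species sampling prior is determined by the law $\Pi$ on $\nabla$ of its ranked weights. We write $Q^p$ for the prior with $\Pi=\delta_p$.

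A sample of size $n$ has $K_n=k$ distinct values $X_1^*,\dots,X_k^*$. Their frequencies form a partition $\Lambda_n=\lambda=(n_1,\dots,n_k)$ of the integer $n$, in which $c_r$ parts equal $r$. The exchangeable partition probability function is

$$\varphi(\lambda)=\int\sum_{i_1,\dots,i_k\ \text{distinct}}\ \prod_{j=1}^kp_{i_j}^{n_j}\;\Pi({\rm d}p).\tag{2}$$

We assume throughout that $\varphi(\lambda)>0$ for all $\lambda$, which means that the number of atoms has no deterministic bound. This is not required of the contaminating priors in Section 3.

We use the customary version of the posterior. Draw $(p,i_1,\dots,i_k)$ with probability proportional to the terms of (2), set $q_j=p_{i_j}$, and let

$$\tilde p=\sum_{j=1}^kq_j\delta_{X_j^*}+\sum_{i\notin\{i_1,\dots,i_k\}}p_i\delta_{Y_i},\qquad Y_i\overset{\rm iid}{\sim}P^*.$$

The law of $(q_1,\dots,q_k)$ depends only on the frequencies, and the masses of species with equal frequencies are exchangeable. If ${\rm E}_n$ denotes posterior expectation, then for integers $s_j>-n_j$

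$${\rm E}_n\prod_jq_j^{s_j}=\frac{\varphi(n_1+s_1,\dots,n_k+s_k)}{\varphi(n_1,\dots,n_k)}.\tag{3}$$

The predictive distribution ${\rm E}_n\tilde p$ gives mass ${\rm E}_nq_j$ to $X_j^*$ and spreads the remainder according to $P^*$.

The prior probability that $\Lambda_n=\lambda$, and the surprise of $\lambda$, are

$$M(\lambda)=\frac{n!}{\prod_jn_j!\,\prod_rc_r!}\,\varphi(\lambda),\qquad S(\lambda)=-\log M(\lambda).\tag{4}$$

We write $M_p$ when the prior is $Q^p$, and set $M(\emptyset)=1$. Diffuse data always yield the partition $1^n=(1,\dots,1)$. Their predictive distribution is $\alpha_nP^*+(1-\alpha_n)P_n$, where $P_n$ is the empirical measure and $\alpha_n=\varphi(1^{n+1})/\varphi(1^n)$. Consistency at a diffuse $P_0\neq P^*$ therefore forces $\alpha_n\to0$. Put

$$A(k)=S(1^k)=\sum_{j=1}^{k-1}\log\frac1{\alpha_j},\qquad L(n,k)=k\log\frac{en}{k}.$$

We need some standard facts about samples from a discrete distribution with masses $p_i$. First,

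$$\tfrac12\sum_i\min(np_i,1)\le {\rm E}K_n\le\sum_i\min(np_i,1),\qquad {\rm P}\big(K_n\le\tfrac12{\rm E}K_n\big)\le e^{-{\rm E}K_n/8}.\tag{5}$$

The last bound is the lower tail inequality for self-bounding functions (Boucheron, Lugosi and Massart, 2013, Chapter 6). Second, the bounded differences inequality gives $|K_n-{\rm E}K_n|\le n^{2/3}$ eventually, a.s. In particular $K_n=o(n)$ and $L(n,K_n)=o(n)$ a.s.

Let $\|P-P'\|=\sup_B|P(B)-P'(B)|$ denote the total variation distance.

**Proposition 1.** *For every sample of size $n$ with $k$ distinct values and frequencies $\lambda$,*

$$Q_n\big(\|\tilde p-P_n\|>\varepsilon\big)\le\exp\{S(\lambda)-n\varepsilon^2/64\}\qquad\text{whenever }n\varepsilon^2\ge16k,\tag{6}$$

*and*

$$S(\lambda)\ge A(k)-L(n,k).\tag{7}$$

The proof is in the Appendix. By (6), the posterior lies within a multiple of $\{(K_n+S(\Lambda_n))/n\}^{1/2}$ of the empirical measure, so an upper bound on the surprise gives a contraction rate. By (7), a prior that quickly forgets $P^*$ on diffuse data is greatly surprised by any sample with many species.

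Dividing a joint probability by the marginal probability of the data is a device going back to Schwartz (1965) and Barron (1988); see also Kleijn (2021). Its use with frequency partitions is related to the arguments of Orlitsky, Santhanam and Zhang (2004) and Acharya, Das, Orlitsky and Suresh (2017).

As an example, take a Gibbs-type prior with $\sigma=-1$. The number of species has law $\pi$ and, given this number, the weights are uniform on the simplex. Given $k$ species, the vector of counts is uniform over $\binom{n+k-1}{k-1}$ possibilities. Hence

$$S(\lambda)\le\log\frac1{\pi(k)}+2L(n,k).\tag{8}$$

## 3 Posterior consistency of species sampling priors

Let $\mu_m$ be the partition generated by the first $m$ terms of an i.i.d. sequence from a distribution $\tau$. Let $(\mu_m,s)$ be the partition obtained by adding one further species with frequency $s$. We say that (N) holds at $\tau$ if, almost surely,

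$$\lim_{m\to\infty}\frac{S(\mu_m,\lceil tm\rceil)-S(\mu_m,m)}{m}=0\qquad\text{for every }t>0.\tag{N}$$

This is an asymptotic form of neutrality: the other observations must not make one abundance of the added species exponentially more plausible than another. Each of the two surprises may grow faster than $m$.

Write ${\rm kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$.

**Theorem 1.** *The following are equivalent.*

(i) *$Q$ is consistent at every discrete $P_0$.*

(ii) *For every discrete $P_0$, the predictive distribution converges weakly to $P_0$ a.s.*

(iii) *Condition (N) holds at every discrete $\tau$.*

(iv) *For every discrete $P_0$ and $\varepsilon>0$, $\limsup_n n^{-1}\log Q_n(\|\tilde p-P_0\|>\varepsilon)<0$ a.s.*

*If they hold, $P_0$ is discrete and $P_0(\{x\})=a\in(0,1)$, then a.s.*

$$n^{-1}\log Q_n\big(\tilde p(\{x\})\ge b\big)\to-{\rm kl}(a,b)\qquad\text{for }a<b<1,\tag{9}$$

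*and the same limit holds for the event $\tilde p(\{x\})\le b$ when $0<b<a$.*

The exponent in (9) is the one found for the Dirichlet process by Ganesh and O'Connell (2000). Here it follows from mere convergence of the Bayes estimate at all discrete distributions.

*Proof of Theorem 1.* The implications (iv)⇒(i)⇒(ii) are immediate.

Assume (ii). The law of the sequence $(\mu_m)$ depends on $\tau$ only through the masses of its atoms. Fix $x\in{\rm supp}(P^*)$ and a ball $B$ centred at $x$ with $P^*(B)<1$. The complement of $B$ carries a diffuse distribution, and so is uncountable. We may therefore relocate $\tau$ so that $\tau(B)=0$.

For rational $t>0$, sample from $(\tau+t\delta_x)/(1+t)$. The observations different from $x$ form a sample from $\tau$. When the $m$th of them arrives, $x$ has appeared $s_m\sim tm$ times, and its predictive mass is $r_m(s_m)$, where

$$r_m(s)=\varphi(\mu_m,s+1)/\varphi(\mu_m,s).$$

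For any concentric ball $B'$ of smaller radius, the predictive probability of $B'$ tends to $t/(1+t)$ and differs from $r_m(s_m)$ by at most $P^*(B')$. Shrinking $B'$ gives $r_m(s_m)\to t/(1+t)$ a.s.

By the Cauchy–Schwarz inequality, $r_m(s)$ is nondecreasing in $s$. Comparing with rational values on either side of $t$, we obtain that a.s. $r_m(\lceil tm\rceil)\to t/(1+t)$ for every $t>0$. Lemma 1 in the Appendix turns this into (N).

Assume (iii). If $P_0(\{x\})=a\in(0,1)$, apply Lemma 1 to the observations different from $x$. This gives (9) and its lower-tail version. If $P_0$ is not a point mass, (iv) follows from

$$\|\tilde p-P_0\|=\sum_x\big(P_0(\{x\})-\tilde p(\{x\})\big)_+$$

on retaining finitely many atoms of total mass greater than $1-\varepsilon/2$.

Finally, (iv) at two-point distributions shows that the essential supremum of $p_1$ under $\Pi$ is one. Thus $\varphi(n)\ge{\rm E}p_1^n=e^{-o(n)}$. For $P_0=\delta_x$ and $b<1$ we have $Q_n(\tilde p(\{x\})\le b)\le b^{n-1}/\varphi(n)$, which gives (iv) in this case too. □

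To treat all distributions, let $\gamma(P_0)$ be the mass of the diffuse component of $P_0$. Let $\omega_n$ be the predictive probability that $X_{n+1}$ equals one of the values observed exactly once.

**Theorem 2.** *The following are equivalent.*

(i) *$Q$ is consistent at every $P_0$.*

(ii) *For every $P_0$, the predictive distribution converges weakly to $P_0$ a.s.*

(iii) *Condition (N) holds at every $\tau$, and $\omega_n\to\gamma(P_0)$ a.s. whenever $\gamma(P_0)>0$.*

De Blasi, Lijoi and Prünster (2013) pass from the predictive distribution to the posterior by a variance bound specific to Gibbs-type priors. In the general case, (N) takes the place of that bound by preventing a value observed once from acquiring a large mass.

*Proof of Theorem 2.* For $\gamma=\gamma(P_0)>0$, let $D_n$ be the number of observations that are not atoms of $P_0$. Each of them appears once, $D_n\sim\gamma n$, and the atoms contribute $o(n)$ distinct values. Hence $D_n/c_1\to1$ a.s. Their total posterior mass $W$ satisfies ${\rm E}_nW=\omega_nD_n/c_1$.

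Clearly (i) implies (ii). Under (ii), the derivation of (N) above applies to every $\tau$. Next choose balls $B''\subset B'\subset B$ of distinct radii, centred at a point of ${\rm supp}(P^*)$, with $P^*(B)\le\eta<1$. Move the atoms of $P_0$ outside $B$ and replace its diffuse component by $\gamma P^*(\cdot\mid B'')$. This leaves the law of $(\omega_n)$ unchanged. The predictive probability of $B'$ tends to $\gamma$ and is within $\eta$ of ${\rm E}_nW$. Thus $\limsup|\omega_n-\gamma|\le\eta$ a.s., and (iii) follows.

Assume (iii). By Theorem 1 we may suppose $\gamma>0$. Lemma 1 shows that $\tilde p(\{x\})\to P_0(\{x\})$ in posterior probability for every atom $x$. Hence $(W-\gamma)_+\to0$ in posterior probability. Since ${\rm E}_nW\to\gamma$, it follows that $W\to\gamma$.

Let $q_1,\dots,q_{D_n}$ be the masses that make up $W$. Deleting any fixed observation leaves an i.i.d. sequence. Therefore the limit in (N) holds a.s. for the partitions $\mu_m$, $m=n-1$, obtained by deleting the first observation that is not an atom of $P_0$. For $s=\lceil tm\rceil$, Markov's inequality, (3) and (A2) of Lemma 1 give

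$$Q_n\Big(\max_{i\le D_n}q_i>2t\Big)\le n(2t)^{1-s}\frac{\varphi(\mu_m,s)}{\varphi(\mu_m,1)}\le2^{-tm+o(m)}.$$

So $\max_iq_i\to0$ in posterior probability.

Given their unordered values, these masses are assigned to the $D_n$ observations by a uniform random permutation. For $|f|\le1$, the sum $\sum_{i\le D_n}q_if(X_i^*)$ then has conditional mean $WD_n^{-1}\sum_{i\le D_n}f(X_i^*)$ and conditional variance at most $2\sum_iq_i^2\le2\max_iq_i$. It therefore converges to the integral of $f$ against the diffuse component of $P_0$. These observations and finitely many atoms account for all but an arbitrarily small mass, so $\int f\,{\rm d}\tilde p\to\int f\,{\rm d}P_0$ in posterior probability, a.s. A countable convergence-determining family of functions $f$ gives (i). □

When consistency follows from a lower bound on prior mass, as in Schwartz's theorem, it persists if other components are added to the prior. Consistency obtained from tail-freeness need not persist under mixing (Freedman and Diaconis, 1983). Accordingly, we call $Q$ *stably consistent* at $P_0$ if $(1-\varepsilon)Q+\varepsilon Q'$ is consistent at $P_0$ for every $\varepsilon\in(0,1)$ and every species sampling prior $Q'$ with prior guess $P^*$.

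**Theorem 3.** *Let $P_0$ be discrete and fix $\varepsilon\in(0,1)$. The following are equivalent.*

(i) *$S(\Lambda_n)/n\to0$ a.s.*

(ii) *$Q$ is stably consistent at $P_0$.*

(iii) *$(1-\varepsilon)Q+\varepsilon Q^p$ is consistent at $P_0$ for every $p\in\nabla$.*

*If $\Pi$ has full support in $\nabla$, they are also equivalent to*

(iv) *$(1-\varepsilon)Q+\varepsilon Q'$ is consistent at $P_0$ whenever the ranked weights of $Q'$ have a law $\Pi'\ll\Pi$.*

*Proof of Theorem 3.* Contamination increases the surprise by at most a constant. Since $K_n=o(n)$ and $\|P_n-P_0\|\to0$ a.s., (6) shows that (i) implies (ii), with exponential convergence in total variation. Clearly (ii) implies (iii) and (iv).

Suppose that (i) fails. Then, for some $\delta>0$, the event $\limsup S(\Lambda_n)/n>\delta$ has positive probability. Let $p$ be the ranked masses of $P_0$, and assume first that $p_1<1$. The integer $n$ has $e^{O(\sqrt n)}$ partitions, so under $P_0$

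$${\rm P}\big(M_p(\Lambda_n)\le e^{-n^{2/3}}\big)\le e^{O(\sqrt n)-n^{2/3}}.$$

Thus $M_p(\Lambda_n)=e^{-o(n)}$ a.s. Put $p'=e^{-\delta/2}p+(1-e^{-\delta/2})(1,0,0,\dots)$. By (2),

$$M_{p'}(\Lambda_n)\ge e^{-\delta n/2}M_p(\Lambda_n)=e^{-\delta n/2-o(n)}.$$

With positive probability, the posterior weight of the component $Q^{p'}$ in $(1-\varepsilon)Q+\varepsilon Q^{p'}$ therefore tends to one along a subsequence. Choose $b\in(p_1,p_1')$. That component is carried by the distributions with an atom of mass at least $b$. By tightness and the portmanteau theorem this set is weakly closed, and it excludes $P_0$. So (iii) fails.

If $\Pi$ has full support, let $B_n$ be a neighbourhood of $p'$ on which $p''_1\ge b$ and $M_{p''}(\lambda)\ge M_{p'}(\lambda)/2$ for all partitions $\lambda$ of $n$. The same argument with $\Pi'=\sum_n\Pi(\cdot\mid B_n)/\{n(n+1)\}$ shows that (iv) fails.

It remains to consider $P_0=\delta_x$. Failure of (i) then implies $p_1\le b$ under $\Pi$, a.s., for some $b<1$. In particular $\Pi$ does not have full support. After contamination with any $Q^{p'}$ such that $p_1'\le b$, the predictive weight of $P^*$ remains at least $1-b$. So (iii) fails. □

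**Remark 1.** Stability passes to hierarchical priors. Suppose that $Q$ is a mixture of species sampling priors with prior guess $P^*$, and that the components stably consistent at a discrete $P_0$ have positive hyperprior probability. Fubini's theorem and Fatou's lemma give $e^{\delta n}M(\Lambda_n)\to\infty$ a.s. for every $\delta>0$. Hence $Q$ is stably consistent at $P_0$, whatever the other components are.

We can now compare the discrete and diffuse regimes. In the next statement, a discrete distribution is said to belong to a subset of $\nabla$ if its ranked masses do.

**Theorem 4.**

(i) *If $Q$ is stably consistent at a discrete $P_0$, then $A(K_n)/n\to0$ a.s.*

(ii) *Suppose that $Q$ is consistent at some diffuse distribution other than $P^*$, or merely that $\alpha_n\to0$. Then there is a $\sigma$-compact, meagre set $\mathcal C\subset\nabla$ such that $Q$ is stably consistent at no discrete $P_0$ outside $\mathcal C$.*

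(iii) *There is a species sampling prior $Q^\circ$, not depending on $Q$, with the following property. In the setting of (ii), let $P_0\notin\mathcal C$ be discrete with all atoms smaller than $1/2$, and let $\varepsilon\in(0,1)$. Under $(1-\varepsilon)Q+\varepsilon Q^\circ$, the posterior probability of an atom of mass at least $1/2$ has upper limit one a.s.*

(iv) *For every $\sigma$-compact $\mathcal C\subset\nabla$, some species sampling prior is consistent at every distribution and stably consistent at every discrete distribution in $\mathcal C$.*

*Proof of Theorem 4.* Part (i) follows from Theorem 3 and (7).

If $\alpha_n\to0$, then $A(k)/k\to\infty$. Hence $k_n=\max\{k:A(k)\le n\}$ satisfies $k_n\to\infty$ and $k_n=o(n)$. Define

$$\mathcal C=\bigcup_N\mathcal C_N,\qquad\mathcal C_N=\{p\in\nabla:\ {\rm E}_pK_n\le2k_n\text{ for all }n\ge N\}.$$

Each $\mathcal C_N$ is closed. Since $p_i\le1/n$ for $i>n$, (5) gives $\sum_{i>n}p_i\le4k_n/n$ on $\mathcal C_N$ for $n\geq N$. The tails are uniformly small, so $\mathcal C_N$ is compact. Compact subsets of $\nabla$ have empty interior, because a fixed small mass can be spread over arbitrarily many atoms. Thus $\mathcal C$ is meagre.

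If $P_0\notin\mathcal C$, then (5) gives ${\rm P}(K_n\le k_n)\le e^{-k_n/4}$ for infinitely many $n$. So $K_n>k_n$ infinitely often a.s., and (7) yields

$$\limsup_n S(\Lambda_n)/n\ge1\qquad\text{a.s.}\tag{10}$$

This proves (ii).

Let $Q^\circ$ be the law of $\frac12\delta_Y+\frac12\tilde p'$. Here $Y\sim P^*$ and, independently, $\tilde p'$ has the prior in (8) with $\pi(k)=2^{-k}$. The surprise under $Q^\circ$ is at most $n\log2+o(n)$ a.s., at every discrete $P_0$. Since $\log2<1$, (10) shows that the posterior weight of $Q^\circ$ has upper limit one. This proves (iii). Part (iv) is proved in Section 4.1. □

Freedman (1965) showed that, on a countable space, most pairs of a prior and a true distribution are inconsistent in the sense of category. Theorem 4 is different in that it applies to each prior that forgets its prior guess, and one contaminant serves for all of them.

## 4 Illustrations

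We consider three groups of priors. The first shows that Theorem 4 is sharp. The second is stably consistent at every discrete distribution. The third shows how to use (N) when the surprise cannot be evaluated.

**4.1. The Dirichlet process and its mixtures.** Let $(\theta_j)$ be a positive nondecreasing sequence such that $\theta_j/j$ is nonincreasing and tends to zero. Draw $J$ with ${\rm P}(J=j)=2^{-j}$ and let $\tilde p$ be a Dirichlet process with parameter $\theta_JP^*$. A constant sequence gives the Dirichlet process itself.

**Proposition 2.** *This prior is consistent at every distribution and has $\alpha_n\le10\theta_n/n$. It is stably consistent at a discrete $P_0$ if and only if*

$$\frac{K_n}{n}\log\frac{K_n}{\theta_{K_n}}\to0\qquad\text{a.s.}\tag{11}$$

*No species sampling prior with $\alpha_n=O(\theta_n/n)$ is stably consistent at a discrete distribution for which (11) fails.*

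*Proof.* The posterior probabilities of $J$ are proportional to $w_j=2^{-j}\theta_j^k/(\theta_j)_n$, where $(a)_n$ is the rising factorial. For $j>8n$ we have $\theta_n\le\theta_j\le j\theta_n/n$, and so

$$w_j/w_n\le2^{n-j}(j/n)^n\le2^{-j/2}.$$

Consequently, for every sample,

$${\rm E}_n\theta_J\le8\theta_n+\theta_n\sum_{j\ge9}j2^{-j/2}\le10\theta_n,$$

which gives the bound on $\alpha_n$. Given $J$ and the data, for $|f|\le1$ the variable $\int f\,{\rm d}\tilde p$ has variance at most $1/n$ and mean within $2\theta_J/n$ of $\int f\,{\rm d}P_n$. Consistency at every distribution follows.

Keeping only $J=k$ in the Ewens sampling formula gives

$$M(\lambda)\ge2^{-k}\frac{n!}{(\theta_k)_n}\,\frac{\theta_k^k}{\prod_jn_j\prod_rc_r!}.$$

Here $\prod_jn_j\le(n/k)^k$ and $\prod_rc_r!\le k^k$. Moreover $(\theta_k)_n/n!\le\binom{n+\lceil\theta_1\rceil k}{n}=e^{O(L(n,k))}$. Thus $S(\lambda)\le k\log(k/\theta_k)+O(L(n,k))$, and (11) suffices by Theorem 3.

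Conversely, any prior with $\alpha_j\le C\theta_j/j$ satisfies

$$A(k)\ge\sum_{j<k}\log\frac j{C\theta_k}\ge k\log\frac k{\theta_k}-O(k).$$

As $k/\theta_k\ge1/\theta_1$, Theorem 4(i) shows that (11) is necessary. □

*Proof of Theorem 4(iv).* On a compact subset of $\nabla$ the tails are uniformly small, so ${\rm E}_pK_n/n\to0$ uniformly. A diagonal argument and the concentration of $K_n$ give one sequence $\varepsilon_n\in(0,1]$, tending to zero, such that $K_n\le n\varepsilon_n$ eventually a.s. under each $P_0\in\mathcal C$. The sequence $\theta_n=\sup_j\min(n,j)\varepsilon_j$ meets the requirements above, and $n\varepsilon_n\le\theta_n\le n$. The left side of (11) eventually lies between $0$ and $\varepsilon_n\log(1/\varepsilon_n)$, which tends to zero. □

For the Dirichlet process, (11) is equivalent to $K_n\log n/n\to0$ a.s., and hence to ${\rm E}K_n\log n/n\to0$. Let $T(u)$ be the total mass of the atoms of $P_0$ of size at most $1/u$. By (5),

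$$T(n)/2\le{\rm E}K_n/n\le T(\sqrt n)+n^{-1/2}.$$

Therefore *the Dirichlet process is stably consistent at a discrete $P_0$ if and only if*

$$T(u)\log u\to0\qquad\text{as }u\to\infty.\tag{12}$$

Finite Shannon entropy implies (12). Taking $\theta_j=j^{1-c}$ shows that (12) is also necessary for every prior with $\alpha_n=O(n^{-c})$, $0<c\le1$. So the Dirichlet process has the largest stable set among the priors that forget $P^*$ at a polynomial rate.

Condition (12) fails for masses proportional to $1/(j\log^2j)$, $j\ge2$. At such a $P_0$, Theorem 3(iv) gives inconsistent species sampling priors that are mutually absolutely continuous with the Dirichlet prior and arbitrarily close to it in total variation.

**4.2. Priors that are stable at every discrete distribution.** De Blasi, Lijoi and Prünster (2013, Section 4) examine three Gibbs-type priors with $\sigma=-1$. Those with geometric mixing and with the heavy-tailed mixing of Gnedin (2010) are inconsistent at diffuse $P_0\ne P^*$, the latter totally so. Both have $\log(1/\pi(k))=O(k)$, so by (8) both are stably consistent at every discrete distribution. The prior with Poisson mixing is consistent at diffuse distributions and has $\alpha_n=O(1/n)$, so it is unstable whenever (12) fails. Stability thus reverses the ranking suggested by diffuse data.

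Next consider the stick-breaking priors of Ishwaran and James (2001), with weights $V_j\prod_{i<j}(1-V_i)$ and independent $V_j\sim{\rm Beta}(a_j,b_j)$. Suppose that, for some constants $c,C>0$,

$$c\le a_j\le C,\qquad b_j\ge cj,\qquad b_{j+1}-b_j\le C.$$

Put $N_j=n_j+\dots+n_k$ and $b_0=1$. Computing the probability that the first $k$ sticks receive the counts $n_1,\dots,n_k$ gives

$$M(\lambda)\ge\prod_{j=1}^k\frac{(a_j)_{n_j}}{n_j!}\,\frac{(b_{j-1})_{N_j}}{(a_j+b_j)_{N_j}}.$$

The first ratio is at least $c/n_j$. Since $a_j+b_j-b_{j-1}$ is bounded above, minus the logarithm of the second ratio is at most a constant times

$$\sum_{i=0}^{n-1}\frac1{b_{j-1}+i}=O\Big(\log\frac{en}j\Big).$$

Hence $S(\lambda)=O(L(n,k))$. All these priors are stably consistent at every discrete distribution. By Theorem 4(ii) and Baire's theorem, they are inconsistent at every diffuse $P_0\ne P^*$.

**4.3. Stick-breaking with identically distributed sticks.** Now let the $V_j$ be independent copies of a variable $V\in(0,1)$, whose law $F$ has support $[0,1]$. Define

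$$u_n={\rm E}[V(1-V)^n],\qquad d_n=n\,\frac{{\rm E}[V^2(1-V)^n]}{{\rm E}[V(1-V)^n]}.$$

Then $u_{n+1}/u_n=1-d_n/n$, and this ratio is nondecreasing by the Cauchy–Schwarz inequality. Also $nu_n\to0$ by dominated convergence.

**Theorem 5.** *Every such prior is consistent at all discrete distributions, but stably so only at a meagre set of them. It is consistent at every distribution if and only if*

$$1\le\liminf_nd_n\le\limsup_nd_n<\infty.\tag{13}$$

For ${\rm Beta}(a,b)$ sticks, $d_n\to a+1$. By Karamata's theorem the same limit holds whenever $F$ has a density that is regularly varying at zero with index $a-1$, $a>0$. This includes the probit sticks $V=\Phi(Z)$ of Rodríguez and Dunson (2011), with $Z$ normal and $a=1/{\rm Var}(Z)$. All these priors are consistent everywhere. For logit-normal sticks, $u_n$ decreases faster than any power of $n$. Then $d_n$ is unbounded, and consistency fails at some distribution.

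*Proof of Theorem 5.* List the observed species in the order of their sticks. The first occupied stick receives $r$ out of $N$ observations with probability

$$h(N,r)=\binom Nr\frac{{\rm E}[V^r(1-V)^{N-r}]}{1-{\rm E}(1-V)^N},$$

after which the scheme starts afresh (Gnedin, 2004). Thus $M(\lambda)$ is the sum of $\prod_jh(N_j,n_j)$ over the distinct orderings of $\lambda$, where $N_j=n_j+\dots+n_k$. We say that the $j$th block occupies the *positions* $N_j-n_j+1,\dots,N_j$. In particular $\alpha_n=h(n+1,1)\to0$, so Theorem 4 gives the assertion on stability.

Given the data and the ordering, the occupied sticks are independent. The stick of a block with $(N_j,n_j)=(N,r)$ has law proportional to $v^r(1-v)^{N-r}F({\rm d}v)$; denote its mean by $\bar v(N,r)$. It is preceded by a geometric number of empty sticks, whose $V$-values have expected sum

$$\frac{u_N}{1-{\rm E}(1-V)^N}=o(1/N).\tag{14}$$

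*Step 1: (N) holds at every discrete $\tau$, and at every $\tau$ if $\liminf d_n\ge1$.* Let $s=\lceil tm\rceil$ and $n=m+s$. Fix $\varepsilon\in(0,1/2)$ and select $J<\infty$ atoms of $\tau$ so that the remaining atoms have total mass less than $\varepsilon$. Let $\zeta$ be $\mu_m$ with the blocks of the selected atoms deleted. Placing those blocks and the added block first, we obtain from Lemma 2(i)

$$M(\mu_m,s)\ge e^{-o(n)}M(\zeta).$$

For an upper bound, each ordering of $\zeta$ arises from at most $n^{J+1}$ orderings of $(\mu_m,s)$. Reinserting the $J+1$ blocks adds factors bounded by one and changes each factor $h(N,r)$ into some $h(N',r)$ with $N\le N'\le n$. We always have

$$\frac{h(N',r)}{h(N,r)}\le\binom{N'}r\Big/\binom Nr\le\prod_{i=N-r+1}^N\frac ni.\tag{15}$$

Use (15) for the blocks of $\zeta$ with $r\ge2$ or $N\le\varepsilon n$. Eventually they occupy $z\le2\varepsilon n$ distinct positions. Their joint contribution is at most $n^z/z!\le(e/2\varepsilon)^{2\varepsilon n}$.

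If $\tau$ is discrete, eventually there are no other blocks. In general the others are singletons with $N>\varepsilon n$. If $\liminf d_n\ge1$, then uniformly over them

$$\frac{h(N',1)}{h(N,1)}\le\frac{N'}N\exp\Big(-\sum_{j=N-1}^{N'-2}\frac{d_j}j\Big)\le1+o(1).$$

In either case,

$$|S(\mu_m,s)-S(\zeta)|\le2\varepsilon n\log(e/2\varepsilon)+o(n).$$

Since $\zeta$ does not depend on $t$ and $\varepsilon$ is arbitrary, (N) follows. Theorem 1 now gives consistency at all discrete distributions.

*Step 2: (13) implies $\omega_n\to\gamma$ when $\gamma=\gamma(P_0)>0$.* Select finitely many atoms of $P_0$ so that the others have total mass less than $\delta^2$, where $0<\delta<1$. Call a block *exceptional* if it is neither a singleton nor the block of a selected atom. Eventually the exceptional blocks occupy at most $\delta^2n$ positions. Condition on the ordering, and call a block *early* if $N\ge\delta n$. The following bounds are uniform over orderings.

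By Lemma 2(ii), the early exceptional blocks have expected total mass at most $C\delta$. By (14), the empty sticks preceding early blocks have expected total mass $o(1)$.

The mass beyond the last early block has expectation at most $\prod_{\rm early}(1-\bar v(N,r))$. For large $n$, an early singleton contributes $1-d_{N-1}/(N-1)\le e^{-1/(2N)}$. By Lemma 2(i), an early block of a selected atom contributes

$$\frac{N-r}N+o(1)\le\prod_{i=N-r+1}^Ne^{-1/(2i)}+o(1).$$

The early blocks cover all positions in $[\delta n,n]$, and the sum of $1/i$ over the exceptional positions in this range is at most $\delta$. The product is therefore at most $(\delta e^\delta)^{1/2}+o(1)$.

Thus the singletons and the selected atoms carry all but $O(\sqrt\delta)+o(1)$ of the predictive mass. By Step 1 and Lemma 1, the predictive mass of the selected atoms converges to a number in $[1-\gamma-\delta^2,1-\gamma]$. Letting $\delta\to0$ gives $\omega_n\to\gamma$. By Theorem 2, (13) is sufficient.

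*Step 3: necessity of the lower bound.* Suppose that the prior is consistent everywhere. Then (N) holds at diffuse $\tau$. By (4), (A2) and $\varphi(1^{m+1})\le\varphi(1^m)$, we get

$$M(1^m,s)\le e^{o(m)}M(1^m)\qquad\text{for }s=\lceil tm\rceil.$$

The single ordering in which exactly $l$ singletons follow the large block gives, by Lemma 2(i),

$$\frac{M(1^m,s)}{M(1^m)}\ge e^{-o(m)}\prod_{N=l+1}^m\frac{h(N+s,1)}{h(N,1)}.$$

Suppose that $d_l\le d<1$ for infinitely many $l$, and take $m=\lceil(1+t)l\rceil$. As $u_{j+1}/u_j\ge1-d/l$ for $j\ge l$, each factor is at least

$$(1-o(1))(1+t)(1-d/l)^s\longrightarrow(1+t)e^{-dt(1+t)}.$$

For small $t$ this limit exceeds one. The product then grows exponentially in $m$, a contradiction.

*Step 4: necessity of the upper bound.* If species $i$ was observed once and species $j$ twice, then (3) and the symmetry of $\varphi$ give ${\rm E}_nq_i^2={\rm E}_nq_iq_j$. Summing over such pairs yields

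$$c_2\,{\rm E}_n\sum_{i:\,n_i=1}q_i^2\le1.$$

By the Cauchy–Schwarz inequality, the singletons among the first $R$ occupied sticks have expected mass at most $(R/c_2)^{1/2}$. Moreover $\bar v(N,r)\ge d_n/n$ for $N\le n$, since $v^r(1-v)^{N-r}/\{v(1-v)^n\}$ is increasing in $v$. Hence

$$\omega_n\le(R/c_2)^{1/2}+e^{-Rd_n/n}.\tag{16}$$

If $d_n$ is unbounded, choose an infinite set $\mathcal N$ of integers with $\sum_{n\in\mathcal N}d_n^{-1/2}\le1/2$. For each $n\in\mathcal N$, give $P_0$ a total of $\lfloor nd_n^{-1/2}\rfloor$ atoms of mass $1/n$. Let the rest of $P_0$ be diffuse, so that $\gamma\ge1/2$. These numbers of atoms tend to infinity, because $d_n\le n$.

At sample size $n\in\mathcal N$, each atom of mass $1/n$ is observed exactly twice with probability tending to $1/(2e)$, and the pairwise covariances of these events tend to zero. By Chebyshev's inequality, $c_2\ge nd_n^{-1/2}/10$ with probability tending to one. Taking $R=\lceil nd_n^{-3/4}\rceil$ in (16) shows that $\omega_n\to0$ in probability along $\mathcal N$. By Theorem 2, the prior is not consistent everywhere. □

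## 5 Concluding remarks

One may seek priors that are consistent at every distribution, or priors suited to the distributions they are meant to model. For species sampling priors, the first goal can be met well beyond the Dirichlet process, and without any tree of partitions: Theorem 2 characterizes the solutions and Theorem 5 supplies a large explicit family.

Every solution has the same cost. To forget $P^*$ on diffuse data, a prior must make long runs of distinct values superexponentially unlikely. Sufficiently heavy-tailed discrete populations then produce samples that are also very unlikely, and an arbitrarily small misleading component can take over the posterior. The populations concerned may be extreme; for the Dirichlet process they all have infinite entropy. Still, they cannot be eliminated without giving up consistency at diffuse distributions. This gives a precise reason for the view of De Blasi, Lijoi and Prünster (2013) that inconsistency on diffuse data should not count against a prior intended for discrete data.

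Two restrictions should be kept in mind. Theorems 1 and 2 characterize ordinary consistency over whole classes of distributions, and only stable consistency is characterized at an individual $P_0$. Also, all results concern observations drawn directly from $\tilde p$, and do not cover its use as a mixing measure.

## Appendix

**A.1 Proof of Proposition 1.** The posterior law of $\|\tilde p-P_n\|=\sum_j(n_j/n-q_j)_+$ depends only on $\lambda$. Under the joint law (1), therefore,

$$M(\lambda)\,Q_n(\|\tilde p-P_n\|>\varepsilon)={\rm P}(\Lambda_n=\lambda,\ \|\tilde p-P_n\|>\varepsilon)\le\sup_PP^n(K_n\le k,\ \|P-P_n\|>\varepsilon),$$

where the supremum is over discrete $P$. Fix such a $P$, with masses $p_i$ and empirical frequencies $\hat p_i$. By the Cauchy–Schwarz inequality and (5),

$${\rm E}\|P-P_n\|=\sum_i{\rm E}(p_i-\hat p_i)_+\le\sum_i\min\big(p_i,\sqrt{p_i/n}\big)\le\Big(\sum_i\min(p_i,1/n)\Big)^{1/2}\le\Big(\frac{2\,{\rm E}K_n}n\Big)^{1/2}.$$

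If ${\rm E}K_n\le n\varepsilon^2/8$, this mean is at most $\varepsilon/2$. Changing one observation changes $\|P-P_n\|$ by at most $1/n$, so the bounded differences inequality bounds the probability by $e^{-n\varepsilon^2/2}$. Otherwise $k\le{\rm E}K_n/2$, and (5) bounds it by $e^{-n\varepsilon^2/64}$. This proves (6).

If a sample has $k$ distinct values, some $k$ of its observations are all different. Hence $M(\lambda)\le\binom nkM(1^k)$, which gives (7). □

**A.2 Auxiliary results.** The first lemma is deterministic. Let $\mu_m$ be a partition of $m$ for each $m$, and put $\varphi_m(s)=\varphi(\mu_m,s)$. Let $\nu_{m,s}$ be the posterior law of the mass of the added species. Set $G(t)=t\log t-(1+t)\log(1+t)$.

**Lemma 1.** *The following are equivalent.*

(a) *The limit in (N) holds for every $t>0$.*

(b) *$m^{-1}\log\{\varphi_m(s')/\varphi_m(s)\}\to G(t')-G(t)$ whenever $m\to\infty$, $s/m\to t>0$ and $s'/m\to t'>0$.*

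(c) *$\varphi_m(\lceil tm\rceil+1)/\varphi_m(\lceil tm\rceil)\to t/(1+t)$ for every $t>0$.*

*If they hold, $m\to\infty$, $s/m\to t>0$ and $a=t/(1+t)$, then*

$$\frac{\log\nu_{m,s}([b,1])}{m+s}\to-{\rm kl}(a,b)\quad(a<b<1),\qquad\frac{\log\nu_{m,s}([0,b])}{m+s}\to-{\rm kl}(a,b)\quad(0<b<a),\tag{A1}$$

$$\limsup\frac1m\log\frac{\varphi_m(s)}{\varphi_m(1)}\le G(t)\le t\log t.\tag{A2}$$

*Proof.* By (4), $M(\mu_m,s)$ equals $\binom{m+s}s\varphi_m(s)/(c_s+1)$ times a factor free of $s$, where $c_s\le m$ refers to $\mu_m$. Stirling's formula gives $\log\binom{m+s}s=-mG(t)+o(m)$. Thus (a) is the case $s=m$, $s'=\lceil t'm\rceil$ of (b). This case implies all of (b), since $\varphi_m$ is nonincreasing and $G$ is continuous.

Assume (c). The ratio $\varphi_m(s+1)/\varphi_m(s)$ is monotone in $s$, so it equals $s/(m+s)+o(1)$ uniformly for $s/m$ in compact subsets of $(0,\infty)$. Summing logarithms gives a Riemann sum for $G'(t)=\log\{t/(1+t)\}$, and (b) follows.

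Assume (b). From the definition of the posterior,

$$\nu_{m,s}({\rm d}q)=\frac{\varphi_m(s')}{\varphi_m(s)}\,q^{s-s'}\nu_{m,s'}({\rm d}q).\tag{A3}$$

Take $t'=b/(1-b)$ and $s'=\lceil t'm\rceil$. For large $m$, either tail in (A1) has probability at most $b^{s-s'}\varphi_m(s')/\varphi_m(s)$. The upper bounds in (A1) follow from the identity

$$(t-t')\log b+G(t')-G(t)=-(1+t)\,{\rm kl}(a,b).$$

In particular $\nu_{m,s}$ concentrates at $a$, and taking its mean gives (c).

For the lower bounds, choose $b'$ in the interior of the tail and put $t'=b'/(1-b')$. Integrate (A3) over a small interval around $b'$, whose $\nu_{m,s'}$-probability tends to one. Then shrink the interval and let $b'\to b$.

Finally, $\varphi_m(1)\ge\varphi_m(\lceil t'm\rceil)$, so the upper limit in (A2) is at most $G(t)-G(t')$ for every $t'>0$. Let $t'\to0$. □

**Lemma 2.** *In the setting of Section 4.3:*

(i) *As $N\to\infty$, $\min_{1\le r\le N}h(N,r)=e^{-o(N)}$ and $\max_{1\le r\le N}|\bar v(N,r)-r/N|\to0$.*

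(ii) *Under (13), there is a constant $C$ such that $\bar v(N,r)\le Cr/N$ for all $1\le r\le N$.*

*Proof.* Given $V$, let $Z$ be binomial with parameters $N$ and $V$. Fix $\eta\in(0,1)$ and put $x=r/N$. If $(1-\eta)x<v<(1-\eta)x+\eta$, then

$$\binom Nrv^r(1-v)^{N-r}\ge(1-\eta)^N\binom Nrx^r(1-x)^{N-r}\ge\frac{(1-\eta)^N}{N+1}.$$

By full support, the $F$-probabilities of the open subintervals of $[0,1]$ of length $\eta$ are bounded away from zero. Hence $h(N,r)\ge{\rm P}(Z=r)\ge e^{-o(N)}$ uniformly in $r$. By Hoeffding's inequality,

$${\rm P}(|V-r/N|>\eta\mid Z=r)\le2e^{-2N\eta^2+o(N)}.$$

Since $\bar v(N,r)={\rm E}[V\mid Z=r]$, this proves (i).

For (ii), put $l=N-r$. We may assume $l\ge r$, since otherwise $C=2$ works. Write $w(r,l)={\rm E}[V^r(1-V)^l]$. The upper bound in (13) gives $u_{\lfloor j/4\rfloor}\le C_1u_j$ for all $j\ge1$. With the lower bound, it also gives

$$w(2,2j)=\frac{d_{2j}u_{2j}}{2j}\ge\frac{c\,u_j}j$$

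for some $c>0$ and all $j\ge1$. Take $j=\lceil l/r\rceil\le\min(l,2l/r)$. Jensen's inequality for the probability measure $v(1-v)^jF({\rm d}v)/u_j$ yields

$$w(r,l)\ge w(r,rj)\ge u_j\Big(\frac{w(2,2j)}{u_j}\Big)^{r-1}\ge u_l\Big(\frac{cr}{2l}\Big)^{r-1}.$$

On the other hand, $v^{r-1}(1-v)^{l/4}\le(4r/l)^{r-1}$, so that $w(r,l/2)\le C_1(4r/l)^{r-1}u_l$. A second use of Jensen's inequality gives

$$\exp\{l\,\bar v(N,r)/2\}\le{\rm E}[(1-V)^{-l/2}\mid Z=r]=\frac{w(r,l/2)}{w(r,l)}\le C_1(8/c)^{r-1}.$$

As $l\ge N/2$, this proves (ii). □
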